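\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{mainagain}{Theorem~\ref{thm:main}}
\newtheorem*{sharpagain}{Theorem~\ref{thm:sharp}}
\newcommand{\opt}{\mathtt{opt}}

\title{One Rule for Every City:\\
A Short Proof that Small Investments Improve Urban Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why can a small investment protect a city from its worst equilibria?
For neighbourhood games with non-negative concave utilities, Gairing, Vetta
and Zhao showed that an investment of at most $0.81\epsilon^2\cdot\opt$ forces
every Nash equilibrium to have welfare at least $\epsilon\cdot\opt$, where
$\opt$ is the optimal welfare before investment. Their proof chooses between
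two constructions and analyses two kinds of equilibrium for each. We give a
short, self-contained proof with one construction and one equilibrium
inequality. It also lowers the constant from $0.81$ to $\frac23$, and a few
further lines lower it to $\frac58$.
\end{abstract}

\section{Introduction}\label{sec:intro}

What must a planner spend to secure a given level of welfare when citizens are
free to move? Gairing, Vetta and Zhao~\cite{GVZ26} studied this question in a
version of Schelling's bounded neighbourhood model~\cite{Sch71}, where the
utility of living in a neighbourhood is a non-negative concave function of its
population. They found that an $\epsilon$ fraction of the optimal welfare can
be guaranteed, at every equilibrium, for a price that is only quadratic
in~$\epsilon$.

We give a simpler proof of their theorem. It rests on a single rule:
\emph{imagine filling the neighbourhoods in decreasing order of peak utility,
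and then guarantee in each one a minimum utility proportional to its peak times
its imagined density.} One quantity, $Q$, governs both the cost and the benefit
of this rule. If the constant of proportionality is $t$, then the cost is at
most $\frac12t^2Q$ and every equilibrium has welfare at least $tQ$. It remains
only to observe that $Q$ is at least three quarters of the optimal welfare.

Section~\ref{sec:model} sets out the model and the results, and
Section~\ref{sec:background} compares the argument with earlier work. The whole
proof is in Section~\ref{sec:proof}. Section~\ref{sec:sharp} sharpens the
constant further, and Section~\ref{sec:conc} concludes.

\section{The Urban Planning Game}\label{sec:model}

We work in the model of~\cite{GVZ26}. An \emph{urban planning instance} has a
continuum of agents, of total mass $N$, and $n$ neighbourhoods, also called
\emph{locations}. Location $i$ has a capacity $u_i>0$ and a non-negative
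concave utility function $f_i$ on $[0,u_i]$, not necessarily monotone, whose
maximum value is its \emph{peak}~$h_i$. As in~\cite{GVZ26}, the city can house
everyone and capacity beyond $N$ is discarded, so that
\[
\max_i u_i\ \le\ N\ \le\ \sum_i u_i .
\]
An arrangement ${\bf x}=(x_1,\dots,x_n)$ is \emph{feasible} if
$0\le x_i\le u_i$ for all $i$ and $\sum_i x_i=N$. It gives utility $f_i(x_i)$
to each resident of location $i$, so its \emph{welfare} is
$\sum_i x_if_i(x_i)$. We write $\opt$ for the optimal welfare over feasible
arrangements.

\subsection{Investments and Equilibria}

An \emph{investment} replaces each $f_i$ by a function $g_i$. Its \emph{cost}
is the total area between the old and new graphs,
$\sum_i\int_0^{u_i}|g_i(x)-f_i(x)|\,dx$. A \emph{resulting equilibrium} is a
feasible ${\bf x}$ in which no agent prefers a location that has room:
\[
x_j>0\ \text{ and }\ x_i<u_i\quad\Longrightarrow\quad g_j(x_j)\ge g_i(x_i).
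\]
Its welfare is $\sum_i x_ig_i(x_i)$. The benchmark $\opt$ always refers to the
original functions $f_i$.

\subsection{Our Results}

The main theorem of~\cite{GVZ26} is the following statement with $0.81$ in
place of $\frac23$.

\begin{theorem}\label{thm:main}
For every urban planning instance and every $\epsilon>0$, some investment of
cost at most $\frac23\epsilon^2\cdot\opt$ gives every resulting equilibrium a
welfare of at least $\epsilon\cdot\opt$.
\end{theorem}

The investment is explicit and never lowers a utility. If the planner is
willing to compare two imagined arrangements, the same argument gives slightly
more.

\begin{theorem}\label{thm:sharp}
Theorem~\ref{thm:main} remains true with $\frac58$ in place of $\frac23$.
\end{theorem}

\section{Background and Related Literature}\label{sec:background}

The model descends from Schelling~\cite{Sch71} by way of the single-population
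variant of Grauwin et al.~\cite{GBLJ09}. The only earlier proof of the
investment theorem that we know of is the original one~\cite{GVZ26}. It first
asks whether some location is \emph{critical}, meaning that
$u_ih_i\ge\frac{\sqrt5-1}{2}\cdot\opt$. If so, it invests there alone, and
treats separately the equilibria in which that location is full and those in
which it is not. Otherwise it invests in the locations of highest peak until
their values $u_ih_i$ add up to at least $\opt$. It then splits again,
according to whether all of these are full. The golden ratio threshold balances
the costs of the two constructions.

We keep several ideas from~\cite{GVZ26}: raising a utility function to a
constant target (their \emph{rudimentary strategy}), the quadratic bound on the
cost of doing so, and bounding $\opt$ by filling locations in order of peak.
The last of these is Dantzig's greedy solution of the fractional knapsack
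problem~\cite{Dan57}. The new step is to scale each target by the density of
its location in the greedy arrangement. A location that is too large to
improve in full then receives a smaller target automatically, so critical
locations, the threshold and the second construction are not needed.

In place of the four equilibrium cases we use a form of the variational
inequality of Smith~\cite{Smi79} and Dafermos~\cite{Daf80} for traffic
equilibria. Correa, Schulz and Stier-Moses~\cite{CSS08} used that inequality to
shorten proofs of price of anarchy bounds. The estimate
$\rho(1-\rho)\le\frac14$, which underlies the $\frac43$ bound for affine
latencies, also appears in our Lemma~\ref{lem:where}. We prove below everything
that we use.

\section{A Single Investment Rule Guarantees High Welfare}\label{sec:proof}

\begin{mainagain}
For every urban planning instance and every $\epsilon>0$, some investment of
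cost at most $\frac23\epsilon^2\cdot\opt$ gives every resulting equilibrium a
welfare of at least $\epsilon\cdot\opt$.
\end{mainagain}

Section~\ref{sec:how} shows how to turn any feasible arrangement into an
investment. Section~\ref{sec:where} chooses the arrangement, and so decides
where the money goes.

\subsection{How: Targets Proportional to Density}\label{sec:how}

Given a feasible arrangement ${\bf y}$, with densities $\rho_i=y_i/u_i$, and a
number $t\ge0$, define
\[
\tau_i=t\rho_ih_i,\qquad g_i(x)=\max\{f_i(x),\tau_i\},\qquad
Q({\bf y})=\sum_i u_ih_i\rho_i^2 .
\]
The agents are not expected to settle at ${\bf y}$; it serves only to set the
targets $\tau_i$.

\begin{lemma}\label{lem:how}
This investment costs at most $\frac12t^2\,Q({\bf y})$, and every resulting
equilibrium has welfare at least $t\,Q({\bf y})$.
\end{lemma}

\begin{proof}
Nothing is spent at a location with $h_i=0$, so let $h_i>0$. By concavity, the
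region under $f_i$ contains a triangle with base $[0,u_i]$ and height $h_i$.
Hence the set $\{x:f_i(x)<s\}$ has length at most $u_is/h_i$ when
$0\le s\le h_i$, and this bound is trivial when $s>h_i$. Slicing horizontally,
the area between $f_i$ and $g_i$ is at most
\[
\int_0^{\tau_i}\frac{u_is}{h_i}\,ds\ =\ \frac12t^2\,u_ih_i\rho_i^2 .
\]
Summing over $i$ gives the cost bound.

Now let ${\bf x}$ be a resulting equilibrium, and let
$\mu=\min\{g_j(x_j):x_j>0\}$ be the lowest utility of any agent. For every
location $i$,
\begin{equation}\label{eq:key}
x_i\,\bigl(g_i(x_i)-\mu\bigr)\ \ge\ y_i\,(\tau_i-\mu).
\end{equation}
Indeed, the left side is never negative. If the right side is positive then
$g_i(x_i)\ge\tau_i>\mu$, so location $i$ must be full, and $x_i=u_i\ge y_i$.
Now sum~\eqref{eq:key} over $i$. As $\sum_ix_i=\sum_iy_i$, the terms in $\mu$
cancel, leaving $\sum_i x_ig_i(x_i)\ge\sum_i y_i\tau_i=t\,Q({\bf y})$.
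\end{proof}

\subsection{Where: Highest Peaks First}\label{sec:where}

Number the locations so that $h_1\ge\dots\ge h_n$, and fill them in this order
until all the agents are housed. Call the result the \emph{greedy arrangement}
${\bf y}$, and let $k$ be the last location that it uses. Thus $\rho_i=1$ for
$i<k$ and $\rho_i=0$ for $i>k$.

\begin{lemma}\label{lem:where}
The greedy arrangement satisfies $Q({\bf y})\ge\frac34\cdot\opt$.
\end{lemma}

\begin{proof}
Let $L=\sum_i y_ih_i=\sum_i u_ih_i\rho_i$. Filling the highest peaks first
maximises $\sum_i x_ih_i$ over feasible ${\bf x}$, and $f_i\le h_i$, so
$L\ge\opt$. Every agent is placed at a location with peak at least $h_k$, so
also $L\ge Nh_k\ge u_kh_k$. The sums $L$ and $Q({\bf y})$ differ only in their
$k$th terms, and therefore
\begin{equation}\label{eq:gap}
L-Q({\bf y})\ =\ \rho_k(1-\rho_k)\,u_kh_k\ \le\ \tfrac14u_kh_k\ \le\ \tfrac14L .
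\end{equation}
Thus $Q({\bf y})\ge\frac34L\ge\frac34\cdot\opt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\opt>0$, since otherwise no investment is needed. Apply
Lemma~\ref{lem:how} to the greedy arrangement with
$t=\epsilon\cdot\opt/Q({\bf y})$. Every resulting equilibrium has welfare at
least $\epsilon\cdot\opt$ and, by Lemma~\ref{lem:where}, the cost is at most
\[
\frac{\epsilon^2\cdot\opt^2}{2\,Q({\bf y})}\ \le\ \frac23\,\epsilon^2\cdot\opt .
\qedhere
\]
\end{proof}

We add two comments, neither of which is needed for the proof. First, the
guarantee is not obtained by destroying all equilibria. If the $f_i$ are
continuous then so are the $g_i$, and the usual potential
$\sum_i\int_0^{x_i}g_i$ of~\cite{BMW56} has a feasible maximiser. That
maximiser is an equilibrium, since moving a little mass to a better location
with room would raise the potential.

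Second, the proof also covers finitely many agents of unit size, with integer
capacities and with cost still measured by area. The equilibrium condition was
used only to see that a location with $\tau_i>\mu$ is full. This remains true,
because a newcomer there receives at least $\tau_i$ whatever the population.

\section{A Sharper Guarantee}\label{sec:sharp}

The loss in~\eqref{eq:gap} is significant only if $u_kh_k$ is large, and then
filling location $k$ is itself a good plan. This echoes the treatment of
critical locations in~\cite{GVZ26}, although here it serves only to improve the
constant.

\begin{sharpagain}
Theorem~\ref{thm:main} remains true with $\frac58$ in place of $\frac23$.
\end{sharpagain}

\begin{proof}
Again assume $\opt>0$, and keep ${\bf y}$, $k$ and $L$ as in
Section~\ref{sec:where}. Since $u_k\le N\le\sum_iu_i$, some feasible
arrangement ${\bf z}$ fills location $k$, and it has $Q({\bf z})\ge u_kh_k$.
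Let $M=\max\{Q({\bf y}),Q({\bf z})\}$. By~\eqref{eq:gap},
\[
\opt\ \le\ L\ \le\ Q({\bf y})+\tfrac14u_kh_k\ \le\ \tfrac54M .
\]
Apply Lemma~\ref{lem:how}, with $t=\epsilon\cdot\opt/M$, to whichever
arrangement attains $M$. Every resulting equilibrium has welfare at least
$\epsilon\cdot\opt$, and the cost is at most
$\epsilon^2\cdot\opt^2/(2M)\le\frac58\epsilon^2\cdot\opt$.
\end{proof}

No other choice of arrangement extracts a better constant from the bounds of
Lemma~\ref{lem:how}. To see this, take $N=2$, $u_1=1$, $u_2=2$,
$f_1(x)=\frac32x$ and $f_2(x)=\min\{x,2-x\}$. The feasible arrangements are
$(a,2-a)$ for $0\le a\le1$. Their welfare is $2a+\frac12a^2$, so
$\opt=\frac52$, whereas $Q=2-2a(1-a)\le2=\frac45\cdot\opt$. This limits the
method only; it is not a lower bound for arbitrary investments.

\section{Conclusion}\label{sec:conc}

The theorem of Gairing, Vetta and Zhao follows from one investment rule, whose
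cost and welfare are both controlled by the quantity $Q$. Two questions remain.
What is the best constant achievable by raising utilities to constant targets?
And does a similar rule work when agents disagree about the merits of the
neighbourhoods, so that no single level $\mu$ describes an equilibrium?

\end{document}
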